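\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\renewcommand{\Re}{\mathop{\mathrm{Re}}}
\newcommand{\K}{\mathbb{K}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Sui--Gondolo Polar Decomposition \\ in a Scalar Product Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let nonsingular matrices $M$ and $N$ define two bilinear or two sesquilinear products on $\K^m$ and $\K^n$ ($\K=\mathbb{R}$ or $\mathbb{C}$), and let $F^\star$ be the adjoint of an $m\times n$ matrix $F$ with respect to them. Sui and Gondolo introduced a polar decomposition $F=WS$ in which the product on $\K^n$ is modified by a generalized sign of $F^\star F$. They proved that it exists exactly when $F^\star F$ is nonsingular and $F^{\star\star}=F$, and that it is then unique. We give a shorter and more elementary proof of this theorem in its full generality. A single equivalence reduces existence, uniqueness and necessity to an equation for $S^2$, and a single induction on the dimension shows that this equation has exactly one admissible solution. No theory of matrix square roots is assumed. The left decomposition, for which $FF^\star$ must be nonsingular instead, follows by transposition.
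\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\K$ is $\mathbb{R}$ or $\mathbb{C}$. A nonsingular matrix $N\in\K^{n\times n}$, on which no symmetry is imposed, defines the scalar product $[x,y]_N=x^\#Ny$ on $\K^n$, where
\begin{align}
X^\#=\begin{cases}
X^T & \text{in the bilinear case},\\
\bar{X}^T & \text{in the sesquilinear case}.
\end{cases}
\end{align}
If a nonsingular $M\in\K^{m\times m}$ defines a product of the same kind on $\K^m$, the $(M,N)$-adjoint of $F\in\K^{m\times n}$ is
\begin{align}
\label{eq:adjoint}
F^{[M,N]}=N^{-1}F^\#M .
\end{align}
For $X\in\K^{n\times n}$ we shorten $X^{[N,N]}$ to $X^{[N]}$, and we call $X$ $N$-selfadjoint when $X^{[N]}=X$.

For the Euclidean products, a matrix $F$ of full column rank factors in exactly one way as $F=US$, with orthonormal columns in $U$ and with $S$ Hermitian positive-definite. Several versions of this fact are known for other products. Indefinite Hermitian products are treated in~\cite{Bolshakov1997}. For an arbitrary product $N$, the generalized polar decomposition of~\cite{Higham2005,Mackey2006} writes a square matrix $F$ as an isometry times an $N$-selfadjoint matrix with spectrum in the open right half-plane. It exists exactly when $(F^{[N]})^{[N]}=F$ and $F^{[N]}F$ has no eigenvalue in $(-\infty,0]$. The canonical generalized polar decomposition of~\cite{Higham2010} allows rectangular and rank-deficient matrices, for orthosymmetric pairs $M$, $N$, and again excludes negative eigenvalues. Its computation is studied in~\cite{Benner2021}.

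Sui and Gondolo~\cite{Sui2016} admit negative eigenvalues and arbitrary pairs $M$, $N$ by building a generalized sign of $F^{[M,N]}F$ into the conditions on the factors. Their main result, Theorem~5.1 in~\cite{Sui2016}, says that the resulting decomposition $F=WS$ exists if and only if $F^{[M,N]}F$ is nonsingular and $(F^{[M,N]})^{[N,M]}=F$, and that it is unique. They apply the square case in~\cite{Sui2016b}. The only earlier proof known to us is theirs. It takes the principal square root from the theory of matrix functions, uses its polynomial representation and a lemma of~\cite{Mackey2006} to verify the conditions on $S$, and treats existence, uniqueness and necessity by separate computations.

In this paper we prove the same theorem with less. We show that the conditions on $W$ are equivalent to an equation for $S^2$ together with a condition on $F$, and we check the selfadjointness conditions on $S^2$, where they are evident, instead of on $S$. What is needed about square roots is proved in one short lemma, starting from the existence of an eigenvector. The ingredients are classical, and we credit them where they appear. The contribution is the shorter route.

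Section~\ref{sec:definitions} fixes the terminology. Section~\ref{sec:function} recalls the sign function and proves the lemma. Section~\ref{sec:rectangular} proves the main theorem and its left version, and Section~\ref{sec:square} specializes them to square matrices. Section~\ref{sec:comments} compares the two proofs and gives two examples.

\section{Definitions and rules for adjoints}
\label{sec:definitions}

We use the terminology of~\cite{Sui2016}.

\begin{defn}($r$-positive-definite)
A square matrix is $r$-positive-definite if $\Re\lambda>0$ for each of its eigenvalues $\lambda$.
\end{defn}

\begin{defn}(orthonormal columns and rows)
The columns of $W\in\K^{m\times n}$ are $(M,N)$-orthonormal if $W^{[M,N]}W=I_n$, and its rows are $(M,N)$-orthonormal if $WW^{[M,N]}=I_m$. When both hold, $W$ is $(M,N)$-unitary.
\end{defn}

We regard matrices as maps between the spaces $(\K^n,N)$ and $(\K^m,M)$, which we keep distinct even if $m=n$. We write $X^\star$ for the adjoint of $X$ with respect to the products on its domain and target. Thus $F^\star=F^{[M,N]}$ and $F^{\star\star}=(F^{[M,N]})^{[N,M]}$, which may differ from $F$. By~(\ref{eq:adjoint}),
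\begin{align}
(XY)^\star=Y^\star X^\star, \qquad (X^{-1})^\star=(X^\star)^{-1}
\end{align}
whenever the product or the inverse is defined. If $X,\Sigma\in\K^{n\times n}$ and $\Sigma$ is nonsingular, then~(\ref{eq:adjoint}) also gives $X^{[N\Sigma]}=\Sigma^{-1}X^{[N]}\Sigma$. Hence
\begin{align}
\label{eq:both}
X^{[N]}=X^{[N\Sigma]}=X
\quad\Longleftrightarrow\quad
X^{[N]}=X \ \text{ and } \ X\Sigma=\Sigma X .
\end{align}

\section{Sign function and square root}
\label{sec:function}

A primary matrix function $\sigma$ is specified by the values of a scalar stem function and of its derivatives. Its value at $A$ is $p(A)$, where $p$ is the Hermite interpolating polynomial of these data at the roots of the minimal polynomial of $A$ (Definition~1.4 in~\cite{Higham2008}; by Theorem~1.12 there, this agrees with the definition through the Jordan form). The matrices $A$, $A^T$ and $QAQ^{-1}$ have the same minimal polynomial and hence the same $p$, so
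\begin{align}
\label{eq:primary}
\sigma(A)A=A\sigma(A), \quad \sigma(A^T)=\sigma(A)^T, \quad \sigma(QAQ^{-1})=Q\sigma(A)Q^{-1}.
\end{align}

\begin{defn}(generalized sign function~\cite{Sui2016})
\label{defn:sign}
A generalized sign function is a primary matrix function $\sigma$ such that, for each nonsingular $A\in\K^{n\times n}$, the matrix $\sigma(A)\in\K^{n\times n}$ has only eigenvalues of modulus one, $\sigma(\bar{A})=\overline{\sigma(A)}$, and no eigenvalue of $\sigma(A)A$ is a negative real number.
\end{defn}

An $N$-adjoint is formed by transposition, similarity and possibly conjugation, so such a function satisfies
\begin{align}
\label{eq:sign-adjoint}
\sigma(A^{[N]})=\sigma(A)^{[N]} .
\end{align}

The following lemma is our only tool.

\begin{lem}
\label{lem:root}
Let $B\in\K^{n\times n}$ have no eigenvalue in $(-\infty,0]$. Then $S^2=B$ has exactly one $r$-positive-definite solution $S\in\K^{n\times n}$, denoted by $B^{1/2}$. If $B$ is $P$-selfadjoint for a nonsingular $P\in\K^{n\times n}$, then so is $B^{1/2}$.
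\end{lem}

\begin{proof}
We first prove existence and uniqueness over $\mathbb{C}$ by induction on $n$, the case $n=1$ being clear. After a similarity we may assume $Be_1=\mu^2e_1$ with $\Re\mu>0$. Any $r$-positive-definite solution satisfies $(S+\mu I)(S-\mu I)e_1=0$ with $S+\mu I$ nonsingular, and so $Se_1=\mu e_1$. We may therefore write
\begin{align}
B=\begin{pmatrix}\mu^2&b\\0&B_1\end{pmatrix}, \qquad
S=\begin{pmatrix}\mu&s\\0&S_1\end{pmatrix}.
\end{align}
A matrix $S$ of this form is an $r$-positive-definite solution if and only if $S_1$ is $r$-positive-definite and
\begin{align}
\label{eq:recurrence}
S_1^2=B_1, \qquad s\,(S_1+\mu I)=b .
\end{align}
By induction there is exactly one such $S_1$. Since $S_1+\mu I$ is nonsingular, there is then exactly one row vector $s$.

Now return to the original basis. The matrices $\bar{S}$ and $S^{[P]}$ have the eigenvalues of $S$ or their conjugates, so they are $r$-positive-definite square roots of $\bar{B}$ and $B^{[P]}$. By uniqueness, $\bar{B}=B$ implies $\bar{S}=S$, and $B^{[P]}=B$ implies $S^{[P]}=S$.
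\end{proof}

The content of the lemma is known: $B^{1/2}$ is the principal square root (Theorem~1.29 in~\cite{Higham2008}), and the last assertion follows from Lemma~3.1(b) in~\cite{Mackey2006}. The induction joins the recurrence of Bj\"orck and Hammarling~\cite{Bjorck1983}, which is~(\ref{eq:recurrence}), to the eigenvector argument familiar from the uniqueness of positive-definite square roots. Deducing symmetry from uniqueness is also a standard device.

\section{Right and left decompositions in the rectangular case}
\label{sec:rectangular}

In this section and the next, $M\in\K^{m\times m}$ and $N\in\K^{n\times n}$ are arbitrary nonsingular matrices, and $\sigma$ is a generalized sign function on matrices of the appropriate size. The signs $\Sigma$ and $\Sigma'$ below enter scalar products, so to say that a decomposition exists includes that its sign is defined and nonsingular. The two theorems are Theorems~5.1 and~5.2 in~\cite{Sui2016}.

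\begin{thm}
\label{thm:right}
Let $F\in\K^{m\times n}$ with $m\ge n$. There is a decomposition
\begin{align}
F=WS, \qquad W\in\K^{m\times n}, \quad S\in\K^{n\times n},
\end{align}
such that, for $\Sigma=\sigma(F^\star F)$,
\begin{itemize}
\item[\textup{(a)}] $S$ is $r$-positive-definite, $N$-selfadjoint and $N\Sigma$-selfadjoint,
\item[\textup{(b)}] the columns of $W$ are $(M,N\Sigma^{-1})$-orthonormal and $W^{\star\star}=W$,
\end{itemize}
if and only if $F^\star F$ is nonsingular and $F^{\star\star}=F$. The factors are then unique, namely $S=(\Sigma F^\star F)^{1/2}$ and $W=FS^{-1}$.
\end{thm}

\begin{proof}
Put $A=F^\star F$. Any $S$ satisfying (a) is nonsingular, and it commutes with $\Sigma$ by~(\ref{eq:both}). The other factor must be $W=FS^{-1}$, for which $W^\star=S^{-1}F^\star$ and
\begin{align}
W^{[M,N\Sigma^{-1}]}W=\Sigma W^\star W=S^{-1}(\Sigma A)S^{-1}, \qquad W^{\star\star}=F^{\star\star}S^{-1}.
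\end{align}
Thus, given (a), condition (b) is equivalent to
\begin{align}
\label{eq:key}
S^2=\Sigma A \quad\text{and}\quad F^{\star\star}=F .
\end{align}

IF: We have $A^\star=F^\star F^{\star\star}=A$, so $\Sigma^\star=\Sigma$ by~(\ref{eq:sign-adjoint}). As $\Sigma$ and $A$ commute, (\ref{eq:both}) shows that $\Sigma A$ is $N$-selfadjoint and $N\Sigma$-selfadjoint. By Definition~\ref{defn:sign} it has no eigenvalue in $(-\infty,0]$. By Lemma~\ref{lem:root} with $P=N$ and $P=N\Sigma$, exactly one $S$ satisfies (a) and~(\ref{eq:key}), namely $(\Sigma A)^{1/2}$.

ONLY IF: Both conditions follow from~(\ref{eq:key}), since $S$ is nonsingular.
\end{proof}

\begin{thm}
\label{thm:left}
Let $F\in\K^{m\times n}$ with $m\le n$. There is a decomposition
\begin{align}
F=S'W', \qquad S'\in\K^{m\times m}, \quad W'\in\K^{m\times n},
\end{align}
such that, for $\Sigma'=\sigma(FF^\star)$,
\begin{itemize}
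\item[\textup{(a$'$)}] $S'$ is $r$-positive-definite, $M$-selfadjoint and $M\Sigma'$-selfadjoint,
\item[\textup{(b$'$)}] the rows of $W'$ are $(M\Sigma',N)$-orthonormal and $(W')^{\star\star}=W'$,
\end{itemize}
if and only if $FF^\star$ is nonsingular and $F^{\star\star}=F$. The factors are then unique, namely $S'=(\Sigma'FF^\star)^{1/2}$ and $W'=(S')^{-1}F$.
\end{thm}

\begin{proof}
Let transposed matrices act between $(\K^m,M^{-T})$ and $(\K^n,N^{-T})$. Then $(X^T)^\star=(X^\star)^T$ by~(\ref{eq:adjoint}). In particular $(F^T)^\star F^T=(FF^\star)^T$, whose sign is $(\Sigma')^T$ by~(\ref{eq:primary}). By~(\ref{eq:both}), condition (a$'$) is condition (a) for $(S')^T$. The condition on the rows reads $W'(W')^\star\Sigma'=I_m$, so (b$'$) is the transpose of condition (b) for $(W')^T$. The assertion is therefore Theorem~\ref{thm:right} for $F^T=(W')^T(S')^T$, and transposing~(\ref{eq:key}) gives $(S')^2=FF^\star\Sigma'=\Sigma'FF^\star$.
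\end{proof}

\section{Right and left decompositions in the square case}
\label{sec:square}

For square matrices the two decompositions share a factor. This is Theorem~5.3 in~\cite{Sui2016}.

\begin{thm}
\label{thm:square}
Let $m=n$, and let $F\in\K^{n\times n}$ be nonsingular with $F^{\star\star}=F$. Then the decompositions of Theorems~\ref{thm:right} and~\ref{thm:left} exist, are unique, and have $W'=W$, so that
\begin{align}
F=WS=S'W .
\end{align}
The matrix $W$ is $(M,N\Sigma^{-1})$-unitary and $(M\Sigma',N)$-unitary.
\end{thm}

\begin{proof}
Both theorems apply because $F$ and $F^\star$ are nonsingular. From $FF^\star=F(F^\star F)F^{-1}$ and~(\ref{eq:primary}) we get $\Sigma'=F\Sigma F^{-1}$. So $FSF^{-1}$ is an $r$-positive-definite square root of $\Sigma'FF^\star$, and it equals $S'$ by Lemma~\ref{lem:root}. Hence $W'=(S')^{-1}F=FS^{-1}=W$. The last assertion holds because a one-sided inverse of a square matrix is two-sided.
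\end{proof}

Taking $M=N$ in Theorems~\ref{thm:right} and~\ref{thm:square} gives Theorems~4.1 and~4.2 in~\cite{Sui2016}. The latter does not list $W^{\star\star}=W$ among the conditions on the left decomposition. This makes no difference, since the condition follows from $F^{\star\star}=F$ and $(S')^\star=S'$.

\section{Comments and examples}
\label{sec:comments}

\subsection{Comments on the proof of Theorem~\ref{thm:right}}

The formula for $S$ belongs to the statement, so every proof must arrive at it. The argument above saves work over that of~\cite{Sui2016} in three places.

First, the proof in~\cite{Sui2016} relies on three outside facts about $S$: the principal square root exists and is unique, it inherits $N$-selfadjointness, and $(\sigma(A)A)^{1/2}$ is a primary function of $A$ and hence a polynomial in $A$. Lemma~\ref{lem:root} proves the first two directly. The third, which served to show that $S$ commutes with $\Sigma$, is not needed, because $N\Sigma$ is simply one more product for which $S^2$ is selfadjoint.

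Second, in~\cite{Sui2016} the conditions on $W$ are verified for the constructed factors, then used again for a competing decomposition, and once more for necessity. The equivalence~(\ref{eq:key}) does these three jobs together.

Third, the argument is carried out only once. In~\cite{Sui2016} it is given for square matrices, repeated for rectangular ones, and outlined for the left decomposition.

The proof also shows how little is asked of the sign. Suppose $F^{\star\star}=F$, and let $\Sigma\in\K^{n\times n}$ be any $N$-selfadjoint matrix that commutes with $F^\star F$ and for which $\Sigma F^\star F$ has no eigenvalue in $(-\infty,0]$. The same lines then give a unique decomposition $F=WS$ satisfying (a) and (b), whether or not $\Sigma$ is a function of $F^\star F$. For $M=N$ and $\Sigma=I_n$ this is the generalized polar decomposition of~\cite{Higham2005,Mackey2006}.

\subsection{Examples}

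In both examples the products are real and symmetric, so $X^{\star\star}=X$ for all $X$. The stem function of $\sigma$ is $-1$ on the negative real axis and $+1$ at all other nonzero points, and its derivatives are set to zero.

The recurrence~(\ref{eq:recurrence}) computes the factors also when $F^\star F$ is not diagonalizable.

\begin{exmp}
Take
\begin{align}
N=-M=\begin{pmatrix}0&1\\1&0\end{pmatrix}, \quad
F=\begin{pmatrix}4&2\\0&1\end{pmatrix}, \quad\text{so that}\quad
F^\star F=-\begin{pmatrix}4&4\\0&4\end{pmatrix}.
\end{align}
Here $\Sigma=-I_2$. With $\mu=2$, equations~(\ref{eq:recurrence}) give $S_1=2$ and $s=1$. The decompositions $F=WS=S'W$ are
\begin{align}
F=\begin{pmatrix}2&0\\0&\frac12\end{pmatrix}\begin{pmatrix}2&1\\0&2\end{pmatrix}
=\begin{pmatrix}2&4\\0&2\end{pmatrix}\begin{pmatrix}2&0\\0&\frac12\end{pmatrix}.
\end{align}
\end{exmp}

The $N\Sigma$-selfadjointness in (a), which we used to obtain~(\ref{eq:key}), cannot be dropped without losing uniqueness.

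\begin{exmp}
Take $M=\mathrm{diag}(1,-1)$ and $N=F=I_2$, so that $F^\star F=\Sigma=M$. For real $t$ put
\begin{align}
S_t=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}, \qquad W_t=S_{-t}.
\end{align}
Then $F=W_tS_t$, the matrix $S_t$ is symmetric with eigenvalues $e^{\pm t}$, and $W_t^TMW_t=M=N\Sigma^{-1}$. So every $t$ meets all the conditions of Theorem~\ref{thm:right} other than $N\Sigma$-selfadjointness, which holds only for $t=0$.
\end{exmp}

\end{document}
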